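\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Pop}{Pop}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Zr}{\mathbb{Z}_r}
\newcommand{\ind}{\mathbf{1}}

\title{Distribution-Free Learning Is Strictly Easier\\ with Massart Noise than with Agnostic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether distribution-free learning to error $\opt+\epsilon$ can become computationally easier when the Bayes classifier is promised to lie in the concept class. This promise is the Massart model with no bound on the flipping probabilities other than $\frac12$, and dropping it gives the agnostic model. Previously known gaps between the two models either restrict the marginal distribution or allow the Massart learner a suboptimal error. We separate them with neither concession. First, we construct a class over $\{0,1\}^n$ that is learnable to error $\opt+\epsilon$ in time $\poly(n,1/\epsilon)$ under every marginal and every such noise function. Learning it agnostically takes $2^{\Omega(n)}$ statistical queries, and is at least as hard as learning parities with noise (LPN). Second, we construct a class with the same guarantee for which even weak agnostic learning with $\opt=o(1)$ takes superpolynomially many statistical queries, with an analogous bound for all algorithms under subexponential LPN. Thus no general class-preserving reduction leads from agnostic learning to Massart learning. Both classes are specified by public random tables of polynomial size, and both learners use only correlational queries.
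\end{abstract}

\section{Introduction}

The cost of learning from corrupted labels depends on what is assumed about the corruption. If every label is flipped with the same probability \citep{AL88}, then any statistical query (SQ) algorithm can be made to tolerate the noise \citep{K98}. If nothing is assumed, then no efficient algorithm is known even for conjunctions \citep{DKR25}. The standard model between these extremes, due to \citet{S88} and \citet{MN06}, lets the flipping probability vary with the example but never lets the wrong label be the more likely one. We use it in its most general form.

\begin{definition}[Massart Noise]
\label{def:massart}
Let $\mathcal{C}$ be a class of functions from $\mathcal{X}$ to $\{\pm1\}$. A distribution $\mathcal{D}$ on $\mathcal{X}\times\{\pm1\}$ is a Massart distribution for $\mathcal{C}$ if there are $f\in\mathcal{C}$ and $\eta:\mathcal{X}\to[0,\frac12]$ such that $\Pr[y\neq f(x)\mid x]=\eta(x)$ for all $x$. The marginal $\mathcal{D}_x$ is arbitrary.
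\end{definition}

This includes bounded noise, where $\eta(x)\le\eta_{\max}<\frac12$, and the condition of \citet{T04}. It says precisely that $\mathcal{C}$ contains a Bayes classifier. The agnostic model \citep{H92,KSS94} removes this assumption and keeps the goal.

\begin{definition}[Massart and Agnostic Learning]
Let $\err_{\mathcal{D}}(h)=\Pr_{\mathcal{D}}[h(x)\ne y]$ and $\opt=\min_{f\in\mathcal{C}}\err_{\mathcal{D}}(f)$. An agnostic learner for $\mathcal{C}$ takes $\epsilon>0$ and examples from an arbitrary $\mathcal{D}$, and with probability at least $\frac23$ returns a hypothesis $h$, not necessarily in $\mathcal{C}$, with $\err_{\mathcal{D}}(h)\le\opt+\epsilon$. A Massart learner must do so only when $\mathcal{D}$ is a Massart distribution for $\mathcal{C}$.
\end{definition}

Both tasks need only polynomially many examples when the VC dimension is polynomial, and every agnostic learner is a Massart learner. The question is whether the converse holds computationally:

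\begin{center}
\emph{Does every class with an efficient Massart learner have an efficient agnostic learner?}
\end{center}

\citet{DGT19} asked whether there are nontrivial reductions between the two models. A positive answer to the question above would be the most direct such reduction, and it would be consistent with what is known about halfspaces, for which error $\opt+\epsilon$ turned out to be hard in both models. We show that the answer is negative.

\subsection{Related Work}

Two kinds of gap between the models were known. The first restricts the marginal. Homogeneous halfspaces can be learned in polynomial time with bounded noise under the uniform distribution on the sphere, the Gaussian, and related distributions \citep{ABHU15,DKTZ20}. In contrast, agnostic SQ learning under the $n$-dimensional Gaussian has complexity $n^{\Omega(1/\epsilon^2)}$ \citep{DKPZ21}. These Massart algorithms rely on the geometry of the marginal, and also on the noise bound: if $\eta(x)$ may equal $\frac12$, then the SQ complexity under the Gaussian is already $n^{\Theta(\log(1/\epsilon))}$ \citep{DKKTZ22}.

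The second kind weakens the goal. Under arbitrary marginals, \citet{DGT19} learn halfspaces to error $\eta_{\max}+\epsilon$, whereas weak agnostic learning is hard under average-case assumptions \citep{D16}. This error can be far above $\opt$, and the guarantee is vacuous when $\eta_{\max}=\frac12$. Reaching $\opt+\epsilon$ for Massart halfspaces is hard, both in the SQ model \citep{CKMY20,DK22,NT22} and under lattice assumptions \citep{DKMR22}. We know of no earlier class that has an efficient distribution-free Massart learner and is hard to learn agnostically, even when the noise is bounded.

There is one general route to error $\opt+\epsilon$. \citet{CKMY20} observed that a correlational statistical query (CSQ) cannot tell label noise from a reweighting of the marginal, so distribution-independent CSQ learners tolerate bounded noise. \citet{AGM21} extended this to flipping probabilities that approach $\frac12$. CSQ learnability is equivalent to evolvability in the sense of \citet{V09}, as shown by \citet{F08}. However, the route has had few classes to apply to. Single points are evolvable under all distributions \citep{F09}, but they are also easy to learn agnostically, and already conjunctions are not evolvable \citep{F11}.

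Our construction uses several known tools. Agnostic hardness through the correlation of majority with parity is due to \citet{KKMS08}. The polynomial whose sign matches parity on the middle layers of the cube is from \citet{ABFR94}. Masks that cancel in a product are standard in secure computation \citep{Kil88}. Our list-recoverable code is that of \citet{PV05}, analyzed as in \citet{GUV09}.

\subsection{Our Contributions}

Our first result is an exponential separation. Informally, it reads as follows.

\begin{theorem}
\label{thm:informal1}
There is a class over $\{0,1\}^n$ with a Massart learner that runs in time $\poly(n,1/\epsilon)$. Even under the uniform marginal, every agnostic SQ learner for this class has complexity $2^{\Omega(n)}$, and no polynomial-time agnostic learner exists unless LPN has polynomial-size circuits.
\end{theorem}

The lower bound holds at an inverse-polynomial $\epsilon$. One might still hope that a Massart learner yields a crude agnostic learner when the labels are almost clean. Our second result excludes this.

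\begin{theorem}
\label{thm:informal2}
There is a class over $\{0,1\}^N$ with a Massart learner that runs in time $\poly(N,1/\epsilon)$, for which no SQ algorithm of polynomial complexity achieves error $\frac12-\frac{1}{\poly(N)}$ under the promise $\opt=o(1)$. Under subexponential LPN, no polynomial-time algorithm does so under the promise that $\opt$ is at most any given positive constant.
\end{theorem}

The formal statements are Theorems~\ref{thm:main1} and~\ref{thm:main2}. Our learners are CSQ algorithms, so within the SQ model both separations are unconditional. By \citet{F08}, both classes are also evolvable under all distributions.

Each class is defined by tables of polynomial size, which are drawn once at random and then made public. With probability $1-o(1)$ a single draw works for all targets, marginals and noise functions simultaneously, including those chosen with knowledge of the tables. The learners take the tables as input. We do not give a deterministic construction of the tables, and the degrees of our polynomial bounds are large.

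\paragraph{Overview} In Theorem~\ref{thm:informal1}, a concept is the majority of $r$ bits whose product is a hidden parity. This gives the agnostic lower bound. Each bit depends on two symbols of an encoding of the key and two symbols of an encoding of the example. The learner can therefore try all values of a few key symbols, and test whether the resulting product of bits correlates with the label.

The difficulty is that the signal may sit on any set of examples. If many of these examples share a symbol, then wrong guesses correlate as well as right ones. Moreover, the positions of the shared symbols may differ from one example to the next. We handle this with an identity that represents the target, with a margin, using only monomials that involve a position outside any prescribed small set. Its coefficients depend on that set only locally, so the set may vary with the example. As a result, in each round the learner either collects enough key symbols to decode the key, or finds a short list of examples that carries a noticeable share of the remaining signal.

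\section{Preliminaries}

For $c,x\in\{0,1\}^n$ we write $\chi_c(x)=(-1)^{\sum_i c_ix_i}$. For real functions on a finite set, $\langle\phi,\mu\rangle=\sum_x\phi(x)\mu(x)$ and $\|\mu\|_1=\sum_x|\mu(x)|$. The coordinates of $z\in\{\pm1\}^r$ are indexed by the cyclic group $\Zr$, and $z_T=\prod_{j\in T}z_j$. The \emph{weight} of a polynomial $p=\sum_T\widehat p(T)z_T$ is $\sum_T|\widehat p(T)|$. Weight is submultiplicative. The running time of a learner includes the time to evaluate its hypothesis. Logarithms are in base two.

\subsection{Statistical Query Learning}

A statistical query with tolerance $\tau$ is a function $\psi:\mathcal{X}\times\{\pm1\}\to[-1,1]$, and it may be answered by any number within $\tau$ of $\E_{\mathcal{D}}[\psi(x,y)]$. It is \emph{correlational} if $\psi(x,y)=\phi(x)y$ \citep{BF02}. It will be convenient to allow measures of total mass less than one.

\begin{definition}[Learning from Correlations]
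An algorithm learns $\mathcal{C}$ from correlations if the following holds for every $f\in\mathcal{C}$ and every measure $\omega\ge0$ on $\mathcal{X}$ with $\|\omega\|_1\le1$. Given $\epsilon$ and estimates of $\langle\phi,f\omega\rangle$, for functions $\phi:\mathcal{X}\to[-1,1]$ and tolerances of its choice, it returns $h$ with $\omega(\{h\ne f\})\le\epsilon$.
\end{definition}

When $\omega$ is a probability measure, this is distribution-independent CSQ learning. The next lemma is the reweighting argument of \citet{CKMY20} and \citet{AGM21}, written without normalization.

\begin{lemma}
\label{lem:reweight}
If $\mathcal{C}$ is learnable from correlations in time $T$, with queries that can be evaluated in time $T$ and tolerances at least $1/T$, then $\mathcal{C}$ has a Massart learner running in time $\poly(T)$.
\end{lemma}

\begin{proof}
Let $\omega(x)=(1-2\eta(x))\mathcal{D}_x(x)\ge0$. Since $\E[y\mid x]=(1-2\eta(x))f(x)$, we have
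\[
\E_{\mathcal{D}}[\phi(x)y]=\langle\phi,f\omega\rangle,
\qquad
\err_{\mathcal{D}}(h)=\err_{\mathcal{D}}(f)+\omega(\{h\ne f\}).
\]
By the first identity and Hoeffding's inequality, $O(T^2\log T)$ fresh examples per query suffice to answer all queries with probability $\frac23$. By the second, $\err_{\mathcal{D}}(f)=\opt$ and the output has error at most $\opt+\epsilon$.
\end{proof}

\subsection{Parities with Noise}

Let $\mathcal{P}_{c,\eta_0}$ be the distribution in which $x\in\{0,1\}^n$ is uniform and $y$ is $\chi_c(x)$, flipped with probability $\eta_0$. For a constant $\eta_0\in(0,\frac12)$, the problem $\mathrm{LPN}_{\eta_0}$ is to distinguish, with advantage $\frac13$, examples from $\mathcal{P}_{c,\eta_0}$ for a random $c$ from examples with uniformly random labels. The best known running time is $2^{O(n/\log n)}$ \citep{BKW03}. We need the following standard facts \citep{K98,BFJKMR94}.

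\begin{lemma}
\label{lem:parity}
Suppose that for every $c$, an algorithm with access to $\mathcal{P}_{c,\eta_0}$ returns a hypothesis of error at most $\frac12-\gamma$ with probability $\frac23$.
\begin{itemize}
\item[(i)] If $\eta_0=0$, $\gamma\ge2^{-n/3}$, and the algorithm uses only statistical queries of tolerance at least $2^{-n/3}$, then it makes $\Omega(2^{n/3})$ queries.
\item[(ii)] If $\eta_0>0$ and the algorithm runs in time $T$, possibly with advice, then $\mathrm{LPN}_{\eta_0}$ has circuits of size $\poly(n,T,1/\gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), write each query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$, and answer $\E[\psi_0]$. By Parseval's identity, this answer is invalid for at most $2^{2n/3}$ keys $c$. Likewise, the final hypothesis has advantage $\gamma$ for at most $2^{2n/3}$ keys. With $Q$ queries, the success probability for a random key is thus at most $(Q+1)2^{-n/3}$. For (ii), run the algorithm and test its hypothesis on $O(1/\gamma^2)$ fresh examples. Under random labels every hypothesis has error $\frac12$.
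\end{proof}

\subsection{Useful Tools}

We use the following inequality, which contains Hoeffding's inequality as a special case.

\begin{theorem}[\citealp{M89}]
\label{thm:mcdiarmid}
Let $X$ be a function of independent random variables such that changing the $i$-th variable changes $X$ by at most $b_i$. Then $\Pr[|X-\E X|\ge\beta]\le2\exp(-2\beta^2/\sum_ib_i^2)$.
\end{theorem}

Keys and examples will be encoded with the same code.

\begin{definition}
\label{def:code}
An efficiently computable map $\Enc:\{0,1\}^n\to\Sigma^{\Zr}$ is a $(t,\ell,q)$-code if it has the following properties.
\begin{itemize}
\item[(i)] Given sets $A_j\subseteq\Sigma$ of size at most $\ell$, an algorithm $\Dec$ outputs a list that contains every $x$ with $\Enc(x)_j\in A_j$ for at least $t$ positions $j$.
\item[(ii)] For uniform $x$, each symbol $\Enc(x)_j$ takes each value with probability at most $1/q$.
\item[(iii)] There is an efficiently computable $\pi:\Sigma\times\Sigma\to\{\pm1\}$ with $\prod_j\pi(\Enc(c)_j,\Enc(x)_j)=\chi_c(x)$ for all $c,x$.
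\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:codes}
Let $q$ be a power of two, and let $t\le r\le q\le2^n$.
\begin{itemize}
\item[(a)] If $d$ is an integer with $r\ell<n^d$ and $t\ge dn^2$, there is a $(t,\ell,q)$-code with $|\Sigma|=2^{\lceil n/r\rceil}q^d$ and decoding time $\poly(n^d)$.
\item[(b)] If $t\log q\ge n$, there is a $(t,\ell,q)$-code with $|\Sigma|=2^{\lceil n/r\rceil}q$ and decoding time $(r\ell)^t\poly(n,r)$.
\end{itemize}
\end{lemma}

These are the Parvaresh--Vardy and Reed--Solomon codes. Appendix~\ref{app:codes} contains the proof.

\section{Masked Concept Classes}

In this section we define our classes and show that their concepts correlate with parities. Throughout, $r\ge3$ is odd, and $F:\{\pm1\}^r\to\{\pm1\}$ is an efficiently computable function with $F(-z)=-F(z)$.

\begin{definition}[Masked Class]
Fix a code $\Enc$ and tables $G_j:\Sigma\times\Sigma\to\{\pm1\}$ for $j\in\Zr$. For $a,v\in\Sigma^{\Zr}$ let
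\begin{equation}
z_j(a,v)=\pi(a_j,v_j)\,G_j(a_j,v_j)\,G_{j+1}(a_{j+1},v_{j+1}).
\end{equation}
The masked class $\mathcal{C}(F,G)$ consists of the functions $f_c(x)=F\big(z(\Enc(c),\Enc(x))\big)$ for $c\in\{0,1\}^n$.
\end{definition}

For $S\subseteq\Zr$, the \emph{boundary} $\partial S$ is the set of positions $e$ such that exactly one of $e-1$ and $e$ lies in $S$. It satisfies $\partial(S\triangle S')=\partial S\triangle\partial S'$. The table $G_e$ appears in $z_{e-1}$ and $z_e$ only, so
\begin{equation}
\label{eq:monomial}
z_S(a,v)=\prod_{j\in S}\pi(a_j,v_j)\prod_{e\in\partial S}G_e(a_e,v_e).
\end{equation}
In particular, $z_S(a,v)$ depends only on the symbols at positions in $S\cup(S+1)$. For $a=\Enc(c)$ and $v=\Enc(x)$, the product of all $r$ bits is $\chi_c(x)$.

By \emph{random tables} we mean tables whose entries are independent uniform signs. Let $\xi(F)=\E[F(z)\prod_jz_j]$ for uniform $z$.

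\begin{lemma}
\label{lem:correlation}
Let $\Enc$ be a $(t,\ell,q)$-code. With probability at least $1-2^{-n-1}$ over random tables, every key $c$ satisfies
\[
\E_x[f_c(x)\chi_c(x)]\ge\xi(F)-3\sqrt{rn/q},
\]
where $x$ is uniform in $\{0,1\}^n$.
\end{lemma}

\begin{proof}
Fix $c$ and $x$. Over the tables, $z(\Enc(c),\Enc(x))$ is uniform among the vectors with product $\chi_c(x)$. The map $z\mapsto-z$ changes the sign of the product and preserves $F(z)\prod_jz_j$. Hence $f_c(x)\chi_c(x)$ has mean $\xi(F)$, whatever the value of $\chi_c(x)$.

The average over $x$ depends only on the entries $G_j(\Enc(c)_j,\alpha)$ for $j\in\Zr$ and $\alpha\in\Sigma$. Changing one of them moves the average by at most $2\Pr_x[\Enc(x)_j=\alpha]$, and the squares of these bounds sum to at most $4r/q$. By Theorem~\ref{thm:mcdiarmid}, a deviation of $3\sqrt{rn/q}$ has probability at most $2e^{-9n/2}$. A union bound over the $2^n$ keys completes the proof.
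\end{proof}

\section{Sign Certificates}

This section isolates the property of $F$ that the learner needs. We ask for two polynomials that have the sign of $F$, one with positive mean and one with negative mean, even after a few masks have been frozen. For $B\subseteq\Zr$ define
\begin{equation}
\Pi_Bp(z)=\sum_{T:\ \partial T\subseteq B}\widehat p(T)\,z_T .
\end{equation}

\begin{definition}[Certificate]
A $(\Delta,M,u)$-certificate for $F$ is a pair of polynomials $p_+,p_-$ of degree at most $\Delta$ and weight at most $M$ such that, at every point of $\{\pm1\}^r$,
\begin{itemize}
\item[(i)] $Fp_+\ge0$, $Fp_-\ge0$ and $F\cdot(p_++p_-)\ge1$;
\item[(ii)] $\Pi_Bp_+\ge1$ and $\Pi_Bp_-\le-1$ for every $B$ with $|B|\le u$.
\end{itemize}
\end{definition}

Condition (ii) forces $M\ge1$. For symmetric polynomials, this condition becomes a statement about a perturbed binomial variable.

\begin{lemma}
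\label{lem:resample}
Let $1\le u<r$ and $|B|\le u$, and fix $z\in\{\pm1\}^r$. There is a random odd integer $Z=W+U$ in $[-r,r]$, where $W$ is a sum of $r-u$ independent uniform signs and $|U|\le u$, such that $\Pi_Bp(z)=\E[\varphi(Z)]$ for every polynomial of the form $p(z)=\varphi(\sum_jz_j)$. The variables $U$ and $W$ may be dependent.
\end{lemma}

\begin{proof}
Let $\zeta_e=1$ for $e\in B$, and let the other $\zeta_e$ be independent uniform signs. Put $z'_j=z_j\zeta_j\zeta_{j+1}$. Then $z'_T=z_T\zeta_{\partial T}$, so $\Pi_Bp(z)=\E[p(z')]$.

Choose a set $I$ of $r-u$ positions outside $B$. A nonempty $T\subseteq I$ is a proper subset of $\Zr$, so it has an element $e$ with $e-1\notin T$. This $e$ lies in $\partial T\setminus B$, and therefore $\E[z'_T]=0$. It follows that the bits $z'_j$ for $j\in I$ are independent and uniform. Take $W=\sum_{j\in I}z'_j$ and $U=\sum_{j\notin I}z'_j$.
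\end{proof}

We first treat majority, for which degree three suffices.

\begin{lemma}
\label{lem:majority}
Let $r\equiv1\pmod4$ and $1\le u\le\sqrt r/100$. The function $F(z)=\sign(\sum_jz_j)$ has a $(3,4r^3,u)$-certificate, and $\xi(F)\ge1/(2\sqrt r)$.
\end{lemma}

\begin{proof}
Let $\sigma=\sqrt r$ and $p_\pm(z)=\varphi_\pm(\sum_jz_j)$, where $\varphi_\pm(s)=s(s\pm\sigma)^2$. The degree is three and the weight is at most $r(r+\sigma)^2\le4r^3$. Condition (i) holds because $|\sum_jz_j|\ge1$.

For (ii), take $Z=W+U$ from Lemma~\ref{lem:resample}. Since $\E W=\E W^3=0$ and $\E W^2=r-u$,
\[
|\E Z|\le u,\qquad
|\E Z^3|\le3u\sigma^2+3u^2\sigma+u^3\le4u\sigma^2,\qquad
\E Z^2\ge(\sqrt{r-u}-u)^2\ge\sigma^2/2 .
\]
Thus $\pm\E[\varphi_\pm(Z)]\ge2\sigma\E Z^2-|\E Z^3|-\sigma^2|\E Z|\ge\sigma^3-5u\sigma^2\ge1$.

To compute $\xi(F)$, average over the last bit. The result is zero unless the other $r-1$ bits sum to zero, in which case it is $(-1)^{(r-1)/2}=1$. Hence $\xi(F)=\binom{r-1}{(r-1)/2}2^{-(r-1)}\ge1/(2\sqrt r)$.
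\end{proof}

At the price of a higher degree, we can make $F$ agree with parity almost everywhere.

\begin{lemma}
\label{lem:band}
There is an absolute constant $C_0$ with the following property. Let $r\equiv1\pmod4$ and $1\le u<r$, let $k$ and $\kappa$ be even, and put $m=r-u$ and $\sigma=\sqrt{\kappa m}$. Suppose that
\[
C_0(k+1)\log r\le\kappa\le m
\qquad\text{and}\qquad
\max\{u,2k\}\le\sigma/20 .
\]
Let $P(s)=\prod_{i=-k}^k(s-2i)$ and $F(z)=\sign P(\sum_jz_j)$. Then $F$ has a $(\Delta,(2r)^\Delta,u)$-certificate with $\Delta=2k+2\kappa+1$, and $\xi(F)\ge1-4e^{-2k^2/r}$.
\end{lemma}

\begin{proof}
The polynomial $P$ is odd, so $F$ is odd. On odd integers $s\in[-r,r]$ we have $1\le|P(s)|\le P_{\max}:=(2r)^{2k+1}$, and $P(s)>0$ for $s>2k$. For $|s|\le2k+1$, the sign of $P(s)$ is $(-1)^{(s-1)/2}=(-1)^{(r-s)/2}$, which is the product of any $r$ bits that sum to $s$. The bound on $\xi(F)$ now follows from Hoeffding's inequality.

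Let $p_\pm(z)=\varphi_\pm(\sum_jz_j)$, where $\varphi_\pm(s)=P(s)(s\pm\sigma)^{2\kappa}$. Since $1\le\sigma\le r$, the bounds on degree and weight hold, and so does condition (i). We have $\varphi_-(s)=-\varphi_+(-s)$, and $-Z$ has the form stated in Lemma~\ref{lem:resample} whenever $Z$ does. It therefore remains to show that $\E[\varphi_+(Z)]\ge1$ for every $Z=W+U$ of that form.

Comparison with Gaussian moments gives $\E W^{2\kappa}\le(2\kappa-1)!!\,m^\kappa\le\sigma^{2\kappa}$. In the other direction, put $j=\kappa/2$ and count the terms of $W^\kappa$ in which $j$ distinct signs appear twice each:
\[
\E W^\kappa\ge\binom mj\frac{(2j)!}{2^j}\ge\Big(\frac{2jm}{e^2}\Big)^j=\Big(\frac\sigma e\Big)^\kappa .
\]
All moments of $W$ are nonnegative, so
\[
\E(W+\sigma)^{2\kappa}\ge\binom{2\kappa}{\kappa}\sigma^\kappa\,\E W^\kappa\ge\frac{(4/e)^\kappa}{2\kappa+1}\,\sigma^{2\kappa}\ge(1.2\,\sigma)^{2\kappa}
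\]
when $C_0$ is large. Let $X=(Z+\sigma)^{2\kappa}$. Minkowski's inequality and $|U|\le\sigma/20$ give $\E X\ge(1.15\,\sigma)^{2\kappa}$.

If $-\sigma\le Z\le2k$ then $X\le(1.05\,\sigma)^{2\kappa}$, and if $Z<-\sigma$ then $X\le W^{2\kappa}$. Hence $\E[X\ind\{Z\le2k\}]\le2(1.05\,\sigma)^{2\kappa}$. We conclude that
\[
\E[P(Z)X]\ge\E X-(1+P_{\max})\E[X\ind\{Z\le2k\}]
\ge(1.15\,\sigma)^{2\kappa}-4P_{\max}(1.05\,\sigma)^{2\kappa}\ge1,
\]
because $(1.15/1.05)^{2\kappa}\ge5P_{\max}$ when $C_0$ is large.
\end{proof}

The next lemma explains the purpose of a certificate. It represents $F$ by monomials that each contain a mask outside $B$, and the set $B$ enters only through conditions on a few positions at a time.

\begin{lemma}
\label{lem:identity}
Suppose that $F$ has a $(\Delta,M,u)$-certificate. There are real numbers $\lambda(T,T')$, indexed by pairs of sets of size at most $\Delta$ and satisfying $\sum|\lambda(T,T')|\le2M^2$, such that the function
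\begin{equation}
\label{eq:identity}
g_B(z)=\sum_{T,T'}\lambda(T,T')\,z_{T\triangle T'}\,\ind\{\partial T\not\subseteq B,\ \partial T'\subseteq B\}
\end{equation}
satisfies $F(z)g_B(z)\ge1$ for all $z$ and all $B$ with $|B|\le u$.
\end{lemma}

\begin{proof}
Let $\lambda(T,T')=\widehat p_-(T)\widehat p_+(T')-\widehat p_+(T)\widehat p_-(T')$. Then
\[
p_-\cdot\Pi_Bp_+-p_+\cdot\Pi_Bp_-=\sum_{T,T'}\lambda(T,T')\,z_{T\triangle T'}\,\ind\{\partial T'\subseteq B\}.
\]
Since $\lambda$ is antisymmetric, the terms in which also $\partial T\subseteq B$ cancel. The right side therefore equals $g_B$. By the two conditions on a certificate,
\[
Fg_B=(Fp_-)(\Pi_Bp_+)+(Fp_+)(-\Pi_Bp_-)\ge Fp_-+Fp_+\ge1 .\qedhere
\]
\end{proof}

\section{Certificates Imply CSQ Learnability}

In this section we give the learner. Fix a function $F$ with a $(\Delta,M,2t)$-certificate, and set
\begin{equation}
\label{eq:parameters}
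\Gamma=(8r)^{4\Delta},\quad
\theta=\frac{1}{2^{4\Delta+5}M^2},\quad
L=\Big\lceil\frac{2}{\theta^2}\ln\big(2^{n+3}\Gamma|\Sigma|^{8\Delta}\big)\Big\rceil,\quad
\ell=\Gamma\lceil L/\theta\rceil .
\end{equation}

A \emph{window} is a nonempty set $V\subseteq\Zr$ with $|V|\le4\Delta$. A \emph{probe} is a tuple $(V,S,Y,e)$ in which $V$ is a window, $S\cup(S+1)\subseteq V$, $Y\subseteq V$ and $e\in\partial S\setminus Y$. There are at most $r^{4\Delta}$ windows and at most $\Gamma$ probes. For a probe, $z_S(a,v)$ is defined for all $a,v\in\Sigma^V$.

We need the tables to ensure that few example symbols can correlate with many different key symbols at once.

\begin{definition}[Good Tables]
The tables are good if the following holds for every probe $(V,S,Y,e)$, all $a^1,\dots,a^L\in\Sigma^V$ with distinct symbols at position $e$, and all signs $\sigma_1,\dots,\sigma_L$. Call $\beta\in\Sigma$ exceptional if some $v\in\Sigma^V$ with $v_e=\beta$ satisfies
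\begin{equation}
\label{eq:exceptional}
\Big|\sum_{i=1}^L\sigma_i\,z_S(a^i,v)\Big|>\theta L .
\end{equation}
Then fewer than $L$ symbols are exceptional.
\end{definition}

\begin{lemma}
\label{lem:good}
Random tables are good with probability at least $1-2^{-n-1}$.
\end{lemma}

\begin{proof}
Fix the probe, the tuples and the signs, and condition on all tables except $G_e$. Since $e\in\partial S$, equation~\eqref{eq:monomial} shows that the $i$-th term in~\eqref{eq:exceptional} is a fixed sign times $G_e(a^i_e,v_e)$. For each $v$, the $L$ terms are therefore independent uniform signs. By Hoeffding's inequality and a union bound over $v$, a given $\beta$ is exceptional with probability at most $2|\Sigma|^{4\Delta-1}e^{-\theta^2L/2}$.

These events are independent for distinct $\beta$, because they depend on distinct columns of $G_e$. So $L$ of them occur with probability at most $(2|\Sigma|^{4\Delta}e^{-\theta^2L/2})^L$. There are at most $\Gamma(2|\Sigma|^{4\Delta})^L$ choices of probe, tuples and signs. The total failure probability is at most
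\[
\Gamma\big(4|\Sigma|^{8\Delta}e^{-\theta^2L/2}\big)^L\le\Gamma\big(2^{-n-1}/\Gamma\big)^L\le2^{-n-1}.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:learner} maintains a set $K$ of stored examples and a set $H$ of candidate keys. Each round estimates the signed marginals, on all windows, of the signal outside $K$. From these it forms a set $A_e$ of popular example symbols and a set $C_e$ of likely key symbols at each position $e$, and it decodes both families. Ties are broken arbitrarily.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\textbf{Input}: the tables, an accuracy $\epsilon\in(0,1)$, and access to estimates of $\langle\phi,f_c\,\omega\rangle$\;
\textbf{Output}: a hypothesis $h$ with $\omega(\{h\ne f_c\})\le\epsilon$\;
Set $K:=\emptyset$ and $H:=\emptyset$\;
\For{$\lceil8M^2\ln(2/\epsilon)\rceil$ rounds}{
1. Set $A_e:=\emptyset$ and $C_e:=\emptyset$ for all $e\in\Zr$\;
2. For every window $V$ and every $v\in\Sigma^V$, query $\phi(x)=\ind\{x\notin K,\ \Enc(x)_V=v\}$ with tolerance $\theta\epsilon/(2|\Sigma|^{4\Delta})$, and call the answer $\nu_V(v)$\;
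3. For every window $V$ and every $e\in V$, add to $A_e$ the $\lceil L/\theta\rceil$ symbols $\beta$ with the largest values of $\sum_{v:\,v_e=\beta}|\nu_V(v)|$\;
4. For every probe $(V,S,Y,e)$, let $R=\{v\in\Sigma^V:\{j\in V:v_j\in A_j\}=Y\}$, and add to $C_e$ the $L$ symbols $\alpha$ with the largest values of
\[\mathrm{score}(\alpha)=\max_{a\in\Sigma^V:\ a_e=\alpha}\Big|\sum_{v\in R}z_S(a,v)\,\nu_V(v)\Big|\]
5. Add $\Dec((A_e)_e)$ to $K$, and add $\Dec((C_e)_e)$ to $H$\;
}
Query the indicator of each $x\in K$ with tolerance $\epsilon/(4|K|)$, and let $h_0(x)$ be the sign of the answer. Set $h_0:=1$ outside $K$\;
Query each $h\in\{h_0\}\cup\{f_{c'}:c'\in H\}$ with tolerance $\epsilon/4$\;
\textbf{return} the hypothesis with the largest answer
\caption{\textsc{DecodeOrStore}}
\label{alg:learner}
\end{algorithm}

All sets $A_e$ and $C_e$ have size at most $\ell$, so the calls to $\Dec$ are valid for a $(t,\ell,q)$-code. We first show that Step 4 keeps every symbol with a substantial score.

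\begin{lemma}
\label{lem:scores}
Suppose that the tables are good. In every round and for every probe $(V,S,Y,e)$, each symbol $\alpha$ with $\mathrm{score}(\alpha)>2\theta\|\nu_V\|_1$ is added to $C_e$.
\end{lemma}

\begin{proof}
It suffices to show that there are fewer than $L$ such symbols. Otherwise there are $a^1,\dots,a^L$ with distinct symbols at position $e$, and signs $\sigma_i$, for which $\Psi(v)=\sum_i\sigma_iz_S(a^i,v)$ satisfies
\begin{equation}
\label{eq:toomany}
\sum_{v\in R}\Psi(v)\nu_V(v)>2\theta L\|\nu_V\|_1 .
\end{equation}
The tuples $v$ for which $v_e$ is not exceptional contribute at most $\theta L\|\nu_V\|_1$ to this sum.

For the others, note that every $v\in R$ has $v_e\notin A_e$, because $e\notin Y$. By Step 3, a symbol outside $A_e$ accounts for at most a $\theta/L$ fraction of $\|\nu_V\|_1$. There are fewer than $L$ exceptional symbols and $|\Psi|\le L$, so these tuples also contribute at most $\theta L\|\nu_V\|_1$. This contradicts~\eqref{eq:toomany}.
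\end{proof}

Next, we show that every round makes progress.

\begin{lemma}
\label{lem:progress}
Suppose that the tables are good and $\Enc$ is a $(t,\ell,q)$-code. Consider a round at whose start the $\omega$-mass outside $K$ is $\rho\ge\epsilon/2$. After this round, either $c\in H$, or the mass outside $K$ is at most $(1-\frac1{8M^2})\rho$.
\end{lemma}

\begin{proof}
Let $\omega'$ be the restriction of $\omega$ to the complement of $K$ at the start of the round, and let $\mu=f_c\,\omega'$. Write $a=\Enc(c)$ and $z(x)=z(a,\Enc(x))$. Define
\[
J=\{e:a_e\in C_e\},\qquad
\Pop(x)=\{e:\Enc(x)_e\in A_e\},\qquad
X_0=\{x:|\Pop(x)|\ge t\}.
\]
Step 5 adds all of $X_0$ to $K$, and it adds $c$ to $H$ if $|J|\ge t$. So suppose, for a contradiction, that $|J|<t$ and $\omega'(X_0)<\rho/(8M^2)$.

Put $B(x)=J\cup\Pop(x)$ and $g(x)=g_{B(x)}(z(x))$, with $g_B$ as in~\eqref{eq:identity}. For $x\notin X_0$ we have $|B(x)|\le2t$, so $f_c(x)g(x)\ge1$ by Lemma~\ref{lem:identity}. Moreover, $|g|\le2M^2$ everywhere. Hence
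\[
\langle g,\mu\rangle\ge\rho-(1+2M^2)\,\omega'(X_0)\ge\rho/2 .
\]
Since $\sum|\lambda(T,T')|\le2M^2$, some pair $T,T'$ of sets of size at most $\Delta$ satisfies
\begin{equation}
\label{eq:pair}
\Big|\sum_x z_{T\triangle T'}(x)\,\ind\{\partial T\not\subseteq B(x),\ \partial T'\subseteq B(x)\}\,\mu(x)\Big|\ge\frac{\rho}{4M^2}.
\end{equation}

Let $S=T\triangle T'$ and $V=(T\cup T')\cup((T\cup T')+1)$. Then $V$ is a window that contains $\partial T$ and $\partial T'$. The indicator in~\eqref{eq:pair} therefore depends on $x$ only through $\Pop(x)\cap V$, which takes at most $2^{4\Delta}$ values. So there is a set $Y\subseteq V$ with $\partial T\not\subseteq J\cup Y$ and $\partial T'\subseteq J\cup Y$ such that
\begin{equation}
\label{eq:pattern}
\Big|\sum_{x:\ \Pop(x)\cap V=Y}z_S(x)\,\mu(x)\Big|\ge\frac{\rho}{2^{4\Delta+2}M^2}=8\theta\rho .
\end{equation}
Pick $e\in\partial T\setminus(J\cup Y)$. Then $e\notin\partial T'$, so $e\in\partial S$, and $(V,S,Y,e)$ is a probe.

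Let $\mu_V(v)=\sum_{x:\Enc(x)_V=v}\mu(x)$. The tolerance in Step 2 gives $\|\nu_V-\mu_V\|_1\le\theta\epsilon/2\le\theta\rho$, and in particular $\|\nu_V\|_1\le2\rho$. The sum in~\eqref{eq:pattern} equals $\sum_{v\in R}z_S(a_V,v)\mu_V(v)$. For this probe we thus have
\[
\mathrm{score}(a_e)\ge7\theta\rho>2\theta\|\nu_V\|_1 .
\]
By Lemma~\ref{lem:scores}, $a_e\in C_e$. This means that $e\in J$, contrary to the choice of $e$.
\end{proof}

We can now state the main theorem of this section.

\begin{theorem}
\label{thm:learner}
Let $F$ have a $(\Delta,M,2t)$-certificate. Let $\Enc$ be a $(t,\ell,q)$-code, with $\ell$ as in~\eqref{eq:parameters} and decoding time $T_{\mathrm{dec}}$, and suppose that the tables are good. Then Algorithm~\ref{alg:learner} learns $\mathcal{C}(F,G)$ from correlations. Its running time, the time to evaluate its queries, and its inverse tolerances are all $\poly(n,\ell,|\Sigma|^\Delta,T_{\mathrm{dec}},1/\epsilon)$.
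\end{theorem}

\begin{proof}
Call $\omega(\{h\ne f_c\})$ the loss of $h$. If $c\in H$ at the end, then one of the final candidates has loss zero. Otherwise, Lemma~\ref{lem:progress} and the number of rounds imply that the final mass outside $K$ is at most $\epsilon/2$. A point $x\in K$ with $h_0(x)\ne f_c(x)$ has $\omega(x)\le\epsilon/(4|K|)$. Hence $h_0$ has loss at most $3\epsilon/4$.

Since $\langle h,f_c\,\omega\rangle$ equals $\|\omega\|_1$ minus twice the loss of $h$, the final selection adds at most $\epsilon/4$ to the smallest loss among the candidates. The output therefore has loss at most $\epsilon$.

For the resources, note that $\Gamma$, $L$, $M^2$ and $1/\theta$ are at most $\ell$. In each round the algorithm enumerates at most $|\Sigma|^{8\Delta}$ pairs $(a,v)$ per probe, and adds at most $T_{\mathrm{dec}}$ elements to each of $K$ and $H$.
\end{proof}

\section{Separating Massart from Agnostic Learning}

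It remains to choose the parameters. Majority and the Parvaresh--Vardy code give the exponential separation.

\begin{theorem}
\label{thm:main1}
For all large $n$ there is a masked class over $\{0,1\}^n$, with tables of size $\poly(n)$, such that the following hold with probability at least $1-2^{-n}$ over the tables.
\begin{itemize}
\item[(i)] The class is learnable from correlations, and has a Massart learner, in time $\poly(n,1/\epsilon)$.
\item[(ii)] Every SQ algorithm that agnostically learns it under the uniform marginal, with $\epsilon=n^{-4}$ and tolerance at least $2^{-n/3}$, makes $\Omega(2^{n/3})$ queries.
\item[(iii)] If an algorithm agnostically learns it under the uniform marginal, with $\epsilon=n^{-4}$ and in time $T$, then $\mathrm{LPN}_{\eta_0}$ has circuits of size $\poly(n,T)$ for every constant $\eta_0\in(0,\frac12)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $t=n^3$, let $r$ be the least integer with $r\ge n^7$ and $r\equiv1\pmod4$, and let $F$ be majority. For large $n$ we have $2t\le\sqrt r/100$, so Lemma~\ref{lem:majority} gives a $(3,4r^3,2t)$-certificate.

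Let $q$ be the power of two in $[r^3,2r^3)$, let $d=220$, and let $|\Sigma|=2q^d$. In~\eqref{eq:parameters} we then have $\Gamma=O(r^{12})$, $1/\theta=O(r^6)$ and $L=O(r^{12}n)$. Thus $r\ell=O(r^{31}n)=O(n^{218})<n^d$, and also $t\ge dn^2$. Lemma~\ref{lem:codes}(a) provides a $(t,\ell,q)$-code with this alphabet size and with polynomial decoding time.

With probability at least $1-2^{-n}$, the tables satisfy the conclusions of both Lemma~\ref{lem:correlation} and Lemma~\ref{lem:good}. Part (i) follows from Theorem~\ref{thm:learner} and Lemma~\ref{lem:reweight}. Furthermore, every key satisfies
\[
\E_x[f_c(x)\chi_c(x)]\ge\frac1{2\sqrt r}-\frac{3\sqrt n}{r}\ge\frac1{4\sqrt r}.
\]
So for any constant $\eta_0\in[0,\frac12)$ and large $n$, the distribution $\mathcal{P}_{c,\eta_0}$ has
\[
\opt\le\frac12-\frac{1-2\eta_0}{8\sqrt r}\le\frac12-2n^{-4}.
\]
On this distribution, an agnostic learner returns a hypothesis of error at most $\frac12-n^{-4}$. Lemma~\ref{lem:parity} gives (ii) and (iii).
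\end{proof}

For the second separation we use the function of Lemma~\ref{lem:band} and the Reed--Solomon code, and then pad the input.

\begin{theorem}
\label{thm:main2}
Let $N$ be large and $n=\lfloor(\log N)^{7/6}\rfloor$. There is a class over $\{0,1\}^N$, specified by tables of size at most $N$, such that the following hold with probability at least $1-2^{-n}$ over the tables.
\begin{itemize}
\item[(i)] The class is learnable from correlations, and has a Massart learner, in time $\poly(N,1/\epsilon)$.
\item[(ii)] Let $\tau=2^{-n/3}=N^{-\Theta(\log^{1/6}N)}$. Every SQ algorithm with tolerance at least $\tau$ that achieves error $\frac12-\tau$ whenever $\opt\le1/\log N$ makes $\Omega(1/\tau)$ queries.
\item[(iii)] Let $\eta_0\in(0,\frac14)$ be a constant. If a polynomial-time algorithm achieves error $\frac12-1/\poly(N)$ whenever $\opt\le2\eta_0$, then $\mathrm{LPN}_{\eta_0}$ in dimension $n$ has circuits of size $2^{O(n^{6/7})}$.
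\end{itemize}
\end{theorem}

\begin{proof}
We first build a masked class over $\{0,1\}^n$. Let $r$ be the least integer with $r\ge n^{2/3}$ and $r\equiv1\pmod4$, and set
\[
t=\lceil\sqrt n\rceil,\qquad u=2t,\qquad q=2^t,\qquad
k=2\lceil n^{1/3}\log n\rceil,\qquad
\kappa=2\lceil n^{1/3}\log^3n\rceil .
\]
In Lemma~\ref{lem:band} we have $\sigma=\Theta(\sqrt n\log^{3/2}n)$, so its hypotheses hold for large $n$. We obtain a function $F$ with $\xi(F)=1-n^{-\omega(1)}$ and a $(\Delta,M,2t)$-certificate in which $\Delta$ and $\log M$ are $\widetilde O(n^{1/3})$. Here $\widetilde O$ hides powers of $\log n$.

Use the code of Lemma~\ref{lem:codes}(b), for which $\log|\Sigma|=O(\sqrt n)$. The tables have size $2^{O(\sqrt n)}\le N$. By~\eqref{eq:parameters}, $\log\ell=\widetilde O(n^{1/3})$. Hence $\ell$, $|\Sigma|^\Delta$ and $T_{\mathrm{dec}}$ are all at most $2^{\widetilde O(n^{5/6})}\le N$.

With probability at least $1-2^{-n}$, the tables satisfy the conclusions of Lemmas~\ref{lem:correlation} and~\ref{lem:good}. Extend each concept to $\{0,1\}^N$ by ignoring all but the first $n$ coordinates. Theorem~\ref{thm:learner}, applied to the projection of $\omega$ on these coordinates, and Lemma~\ref{lem:reweight} give (i).

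By Lemma~\ref{lem:correlation}, each $f_c$ differs from $\chi_c$ on an $n^{-\omega(1)}$ fraction of $\{0,1\}^n$. If we pad the examples of $\mathcal{P}_{c,\eta_0}$ with zeros, the resulting distribution therefore has $\opt\le\eta_0+n^{-\omega(1)}$. For $\eta_0=0$ this is at most $1/\log N$, and for a positive constant $\eta_0$ it is at most $2\eta_0$. Parts (ii) and (iii) follow from Lemma~\ref{lem:parity}, since $\poly(N)=2^{O(n^{6/7})}$.
\end{proof}

\section{Concluding Remarks}

We have shown that the promise that a class contains the Bayes classifier can lower the SQ complexity of distribution-free learning from exponential to polynomial, with no restriction on the marginal and no gap between the noise and $\frac12$. Under LPN, this promise also separates polynomial-time learning from intractability for general algorithms. Our second class shows that the promise can be fragile: corrupting a vanishing fraction of clean labels makes even weak SQ learning intractable.

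Three questions remain. The first is to replace the random tables by an explicit construction. The second is whether the gap for weak learning, which is quasi-polynomial here, can be made exponential. The third concerns specific classes. Our results exclude a class-preserving reduction that works for all classes, but the two models might still be polynomially equivalent for halfspaces or conjunctions.

\appendix

\section{List-Recoverable Codes}
\label{app:codes}

In this section we prove Lemma~\ref{lem:codes}. We use the standard facts that, over finite fields of characteristic two, irreducible polynomials can be constructed and roots can be found in deterministic polynomial time.

Fix distinct points $\gamma_j\in\mathbb{F}_q$ for $j\in\Zr$. Read a message $x\in\{0,1\}^n$, padded with zeros, as the coefficients of a polynomial $m_x\in\mathbb{F}_q[X]$ of degree less than $\lceil n/\log q\rceil$, with the first $\log q$ bits forming the constant term. In both codes, symbol $j$ contains $m_x(\gamma_j)$. This value is uniform for uniform $x$, which gives property (ii) of Definition~\ref{def:code}.

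For property (iii), split $x$ into $r$ blocks of $\lceil n/r\rceil$ bits, again padding with zeros, and append block $j$ to symbol $j$. Let $\pi(\alpha,\beta)$ be $-1$ raised to the inner product of the blocks in $\alpha$ and $\beta$. The decoders ignore these blocks. It remains to verify property (i).

\paragraph{The Parvaresh--Vardy Code} Let $E\in\mathbb{F}_q[X]$ be irreducible of degree $n$, and let $m_{x,i}=m_x^{\,n^i}\bmod E$ for $0\le i<d$. Symbol $j$ consists of $(m_{x,0}(\gamma_j),\dots,m_{x,d-1}(\gamma_j))$ and the appended block.

The input sets contain at most $r\ell<n^d$ points of $\mathbb{F}_q^d$ in total. By solving a linear system, we find a nonzero polynomial $Q$ in $d$ variables, of degree less than $n$ in each, that vanishes at all these points. Suppose that $\Enc(x)$ meets the input sets in at least $t$ positions. The polynomial $Q(m_{x,0}(X),\dots,m_{x,d-1}(X))$ then has at least $t$ roots and degree less than $dn^2\le t$, so it is zero. Reducing modulo $E$ shows that $m_x$ is a root, in the field $\mathbb{F}_q[X]/(E)$, of
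\[
Q^*(Y)=Q\big(Y,Y^n,\dots,Y^{n^{d-1}}\big).
\]
Distinct monomials of $Q$ give distinct powers of $Y$, so $Q^*$ is nonzero and has degree less than $n^d$. The decoder finds its roots and outputs those that represent messages. This takes time $\poly(n^d)$.

\paragraph{The Reed--Solomon Code} Symbol $j$ consists of $m_x(\gamma_j)$ and the appended block. Since $t\log q\ge n$, the degree of $m_x$ is less than $t$, so any $t$ symbols determine $x$. The decoder tries every choice of $t$ positions and of one symbol from the input set at each of them, interpolates, and outputs the results that represent messages. There are at most $(r\ell)^t$ such choices. \qed

\end{document}
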